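\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KKK}{\boldsymbol{\mathcal K}}
\newcommand{\CC}{\mathcal C}
\newcommand{\cost}{\mathcal N}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ZZ}{{\boldsymbol Z}}
\newcommand{\MM}{{\boldsymbol M}}
\newcommand{\zz}{{\boldsymbol z}}
\newcommand{\uu}{{\boldsymbol u}}
\newcommand{\yy}{{\boldsymbol y}}
\newcommand{\ww}{{\boldsymbol w}}
\newcommand{\xb}{\overline{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
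\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily The Nearest Solution of a Composite Monotone
Inclusion:\\ Solvability and Optimal Complexity of Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The nearest Kuhn-Tucker point of a solvable composite monotone
inclusion can always be computed by splitting. We show that the
nearest solution of the inclusion itself cannot: every deterministic
splitting method fails on some instance in $\RR^3$. A bound on one
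multiplier restores convergence. Under an arbitrary error bound, we
then determine the optimal number of evaluations of resolvents and
linear operators needed to reach accuracy $\eps$. It is governed by
the variation of the multipliers along the solution set. For a linear
error bound, it is of order $\eps^{-3}$ in general and of order
$\eps^{-1}$ for paramonotone operators, in particular in convex
minimization. A single algorithm attains all these bounds.
\end{abstract}

\section{Introduction}

Throughout, $A$ and $B$ are maximally monotone operators on real
Hilbert spaces $\HH$ and $\GG$, and $L\colon\HH\to\GG$ is linear and
bounded. The inclusion
\begin{equation}
\label{e:primal}
0\in Ax+L^*BLx
\end{equation}
contains, for $A=\partial f$ and $B=\partial g$, the optimality
condition for minimizing $f+g\circ L$. Splitting algorithms approach
it through the maximally monotone operator
\begin{equation}
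\MM\colon(x,v)\mapsto(Ax+L^*v)\times(B^{-1}v-Lx)
\end{equation}
on $\KKK=\HH\oplus\GG$, whose zeros form the closed convex
Kuhn-Tucker set $\ZZ$ \cite{BC11}. The set $X$ of solutions to
\eqref{e:primal} is the image of $\ZZ$ under $(x,v)\mapsto x$, and it
is therefore convex.

Alotaibi, Combettes, and Shahzad \cite{ACS15} used Haugazeau's method
\cite{Haug68} to design a splitting algorithm that converges strongly
to the projection of a point $(x_0,v_0)$ onto $\ZZ$ as soon as
$X\neq\varnothing$. When $A$ and $B$ are paramonotone, $\ZZ$ is a
Cartesian product \cite{BBHM12,BMS24}, so the primal part of this
limit is the solution closest to $x_0$. In general it is not. For
instance, if $A$ is the rotation by $\pi/2$ in $\RR^2$, $B=-A$,
$L=\Id$, and $v_0=0$, then $x_0$ is itself a solution, and yet the
primal limit is $x_0/2$. This leaves the following problem.

\begin{problem}
\label{prob:1}
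Let $\zz_0=(x_0,v_0)\in\KKK$ and suppose that $X$ contains a point
$\xb$ closest to $x_0$. The task is to compute $\xb$. We call
$(A,B,L,\zz_0)$ an \emph{instance}, and we write
$V=\menge{v\in\GG}{(\xb,v)\in\ZZ}$ for the set of multipliers
of $\xb$.
\end{problem}

An \emph{evaluation} is the computation of one of the vectors
$J_{\gamma A}x$, $J_{\gamma B}y$, $Lx$, or $L^*y$. A
\emph{splitting method} is a deterministic procedure which is given
$\HH$, $\GG$, and $\zz_0$, and which accesses $(A,B,L)$ only through
evaluations. The type of each evaluation, its argument, and the
parameter $\gamma>0$ are arbitrary functions of the previous answers.
So is the estimate of $\xb$ that the method holds after each
evaluation.

Our first result (Theorem~\ref{t:impossible}) is that no splitting
method converges to $\xb$ on all instances. Thus $\ZZ$ cannot be
replaced by $X$ in the theorem of \cite{ACS15}, whatever the
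algorithm. Our main result gives the cost of Problem~\ref{prob:1} on
the following classes.

\begin{definition}
\label{d:class}
Let $\beta>0$ and $\delta>0$. Let $\varphi\colon[0,\delta]\to\RR$ be
such that $\varphi(0)=0$ and $t\mapsto\varphi(t)/t$ is nondecreasing
with values in $\left]0,\beta/24\right]$. Let
$\psi\colon\left]0,\delta\right]\to[0,\delta]$ be nondecreasing, with
$t\mapsto\psi(t)/t$ nonincreasing. The class
$\CC(\beta,\delta,\varphi,\psi)$ consists of the instances such that
\begin{itemize}
\item[(a)] $\|L\|\leq\beta$, $\|\xb-x_0\|\leq\delta$, and
$d_V(v_0)\leq\delta$;
\item[(b)] $\|\zz^*\|\geq\varphi(\min\{\delta,d_\ZZ(\zz)\})$ for every
$(\zz,\zz^*)\in\gra\MM$;
\item[(c)] $\min\{\delta,d_V(v)\}\leq\psi(t)$ whenever
$t\in\left]0,\delta\right]$, $(x,v)\in\ZZ$, and $\|x-\xb\|\leq t$.
\end{itemize}
We denote by $\cost(\eps)$ the least $n$ such that, for all $\HH$,
$\GG$, and $\zz_0$, some splitting method is within distance $\eps$
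of $\xb$ after $n$ evaluations on every instance of the class. We set
\begin{equation}
R(\eps)=\max\{\eps^2/\delta,\psi(\eps)\}.
\end{equation}
\end{definition}

Condition (b) is an error bound of the kind used in
\cite{KLN19,Luqu84}. Condition (c) measures how the multipliers move
with the solution. It is void for $\psi\equiv\delta$, and it holds
with $\psi\equiv0$ when $\ZZ$ is a product. The shape required of
$\psi$ is automatic for the smallest function satisfying (c), as one
sees by shrinking $(x,v)\in\ZZ$ towards $(\xb,P_Vv)$.

Theorem~\ref{t:main} states that, up to numerical constants in front
of the fraction and inside $\varphi$,
\begin{equation}
\label{e:formula}
\cost(\eps)\asymp
\frac{\beta\delta\,R(\eps)}{\eps\,\varphi(\eps^2/\delta)}.
\end{equation}
For a linear error bound $\varphi(t)=t/\kappa$, this reads as follows.
\begin{center}
\begin{tabular}{lll}
multipliers & $\psi(t)$ & order of $\cost(\eps)$\\
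\hline
no assumption & $\delta$ & $\beta\kappa(\delta/\eps)^3$\\
H\"older variation, $0<s\leq1$ & $\delta(t/\delta)^s$ &
$\beta\kappa(\delta/\eps)^{3-s}$\\
constant (e.g., $A$ and $B$ paramonotone) & $0$ &
$\beta\kappa\,\delta/\eps$
\end{tabular}
\end{center}
The last line also settles the complexity of the problem of
\cite{ACS15} for paramonotone operators (Corollary~\ref{c:para}).

The closest quantitative work concerns projections onto intersections
of convex sets. Under linear regularity, Pang \cite{Pang15} proved
that Haugazeau's iterates converge at the rate $O(n^{-1/2})$, and he
gave lower bounds in a model that generalizes that algorithm. Barros,
Behling, Guigues, and Santos \cite{BBGS26} obtained rates for
Halpern's iteration under H\"older regularity, which are again
$O(n^{-1/2})$ in the linear case. Regularization methods for
hierarchical problems are analyzed in terms of gap functions in
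\cite{CMS25,DMSS25}, and accelerated methods for simple bilevel
minimization under error bounds are found in \cite{CSJW24}. The lower
bounds of \cite{OX21,PR22} concern gaps and residuals, and not the
selection of a solution. We know of no earlier impossibility theorem
or lower bound for splitting methods applied to
Problem~\ref{prob:1}.

Section~\ref{sec:2} sets up a weighted regularization scheme.
Solvability is treated in Section~\ref{sec:3}. The lower bounds are
proved in Section~\ref{sec:4} and matched in Section~\ref{sec:5}.
Section~\ref{sec:6} deals with Kuhn-Tucker points and with convex
minimization.

\medskip\noindent
{\bfseries Notation.}
We refer to \cite{Livre} for background. The resolvent of $A$ is
$J_A=(\Id+A)^{-1}$. For a nonempty closed convex set $C$, the symbols
$P_C$, $d_C$, and $N_C$ stand for its projector, distance function,
and normal cone operator. In $\RR^m$, $(e_i)_{1\leq i\leq m}$ is the
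canonical basis, $\one=\sum_ie_i$,
$E_i=\operatorname{span}\{e_1,\ldots,e_i\}$, and $E_0=\{0\}$.

\section{A weighted regularization scheme}
\label{sec:2}

For $\rho>0$, let $\KKK_\rho$ be $\HH\times\GG$ with the Hilbertian
norm $\|(x,v)\|_\rho=\sqrt{\|x\|^2+\rho^2\|v\|^2}$, and set
\begin{equation}
\bs A_\rho(x,v)=Ax\times\rho^{-2}B^{-1}v,\quad
\bs S_\rho(x,v)=(L^*v,-\rho^{-2}Lx),\quad
\MM_\rho=\bs A_\rho+\bs S_\rho.
\end{equation}
In $\KKK_\rho$, the operator $\bs A_\rho$ is maximally monotone and
$\bs S_\rho$ is skew, with norm at most $\|L\|/\rho$. Hence
$\MM_\rho$ is maximally monotone in $\KKK_\rho$, and its set of zeros
is $\ZZ$. Moreover,
\begin{equation}
\label{e:res}
J_{\gamma\bs A_\rho}(x,v)=
\big(J_{\gamma A}x,\,v-\mu^{-1}J_{\mu B}(\mu v)\big),
\quad\text{where}\quad\mu=\rho^2/\gamma.
\end{equation}
We shall approximate $\xb$ by means of the Tikhonov points
$J_{\MM_\rho/\lambda}(x_0,w)$.

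\begin{lemma}
\label{l:tikhonov}
In Problem~\ref{prob:1}, let $\lambda>0$, $\rho>0$, and $w\in\GG$, and
set $\uu=(a,b)=J_{\MM_\rho/\lambda}(x_0,w)$. Then:
\begin{enumerate}
\item $\uu^*=\lambda\big(x_0-a,\rho^2(w-b)\big)\in\MM\uu$.
\item $\|a-x_0\|^2+\rho^2\|b-w\|^2\leq\|\xb-x_0\|^2+\rho^2d_V^2(w)$.
\item $\|a-\xb\|^2+\rho^2\|b-w\|\big(\|b-w\|-d_V(w)\big)
\leq\|\xb-x_0\|\,d_\ZZ(\uu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) is the definition of $\uu$. Set $q=P_Vw$. Since
$0\in\MM(\xb,q)$, monotonicity gives
\begin{equation}
\label{e:mono}
\scal{a-\xb}{a-x_0}+\rho^2\scal{b-q}{b-w}\leq0.
\end{equation}
With $\ww=(x_0,w)$, this means that
$\|\uu-\ww\|_\rho^2\leq\scal{(\xb,q)-\ww}{\uu-\ww}_\rho$, whence (ii).
Now let $(\tilde x,\tilde v)=P_\ZZ\uu$. As $\tilde x\in X$, we have
$\scal{\tilde x-\xb}{x_0-\xb}\leq0$, and so
\[
\scal{a-\xb}{a-x_0}\geq\|a-\xb\|^2-\scal{a-\tilde x}{x_0-\xb}
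\geq\|a-\xb\|^2-\|\xb-x_0\|\,d_\ZZ(\uu).
\]
Since $\scal{b-q}{b-w}\geq\|b-w\|^2-\|q-w\|\,\|b-w\|$, (iii) follows
from \eqref{e:mono}.
\end{proof}

These points are computed by projections onto separating half-spaces,
in the manner of \cite{ACS14,ST96}. The idea of balancing primal and
dual steps against two different strong monotonicity constants is
taken from \cite{CP11}. From now on $\alpha>0$ is an arbitrary fixed
number, and $\Lambda=\alpha+\|L\|^2/\alpha$.

\begin{proposition}
\label{p:inner}
Let $\lambda$, $\rho$, and $\omega$ be strictly positive, and let
$\ww$ and $\zz$ be in $\KKK$. Set $\eta=\alpha/\rho+2\lambda$,
$\gamma=1/(\eta+\lambda)$, $\bs p_0=\zz$, and
\begin{equation}
\label{e:inner}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
\yy_n=J_{\gamma\bs A_\rho}
\big(\gamma(\eta\bs p_n+\lambda\ww-\bs S_\rho\bs p_n)\big)\\
\bs g_n=\eta(\bs p_n-\yy_n)-\bs S_\rho(\bs p_n-\yy_n)\\
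\theta_n=\eta\|\bs p_n-\yy_n\|_\rho^2/\|\bs g_n\|_\rho^2
\quad(\theta_n=1/\eta\;\text{if}\;\yy_n=\bs p_n)\\
\bs p_{n+1}=\bs p_n-\theta_n\bs g_n.
\end{array}
\right.
\end{array}
\end{equation}
Let $\bs T_{\lambda,\rho,\omega}(\ww;\zz)$ be the first $\bs p_n$ for
which $\lambda\sum_{j<n}\theta_j\geq\omega$, and let
$\uu=J_{\MM_\rho/\lambda}\ww$. Then:
\begin{enumerate}
\item $\bs T_{\lambda,\rho,\omega}(\ww;\zz)$ is obtained after at most
$6\big(1+2\omega+\omega\Lambda/(\lambda\rho)\big)$ evaluations.
\item $\|\bs T_{\lambda,\rho,\omega}(\ww;\zz)-\uu\|_\rho
\leq e^{-\omega/2}\|\zz-\uu\|_\rho$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): Since $\bs S_\rho$ is skew,
$\|\bs g_n\|_\rho^2=\eta^2\|\bs p_n-\yy_n\|_\rho^2
+\|\bs S_\rho(\bs p_n-\yy_n)\|_\rho^2$. Thus $\theta_n$ is well
defined and
$1/\theta_n\leq\eta+\|L\|^2/(\rho^2\eta)\leq2\lambda+\Lambda/\rho$.
By \eqref{e:res}, one iteration takes six evaluations.

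(ii): The definition of $\yy_n$ gives
$\bs g_n\in\MM_\rho\yy_n+\lambda(\yy_n-\ww)$, while
$0\in\MM_\rho\uu+\lambda(\uu-\ww)$. Hence
$\scal{\yy_n-\uu}{\bs g_n}_\rho\geq\lambda\|\yy_n-\uu\|_\rho^2$. In
addition, $\scal{\bs p_n-\yy_n}{\bs g_n}_\rho
=\eta\|\bs p_n-\yy_n\|_\rho^2=\theta_n\|\bs g_n\|_\rho^2$. As
$\eta\geq2\lambda$,
\[
\|\bs p_{n+1}-\uu\|_\rho^2\leq\|\bs p_n-\uu\|_\rho^2
-2\lambda\theta_n\big(\|\bs p_n-\yy_n\|_\rho^2
+\|\yy_n-\uu\|_\rho^2\big)
\leq e^{-\lambda\theta_n}\|\bs p_n-\uu\|_\rho^2,
\]
and the claim follows.
\end{proof}

\section{Solvability}
\label{sec:3}

The next proof is a diagonal argument of the type used in the theory
of identification in the limit \cite{Gold67}. Each time the method
approaches the nearest solution, the multipliers of that solution are
pushed further away.

\begin{theorem}
\label{t:impossible}
Let $\HH=\RR^3$, $\GG=\RR$, $L\colon(\xi_1,\xi_2,\xi_3)\mapsto\xi_3$,
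$B=N_{\{0\}}$, and $\zz_0=0$. For every splitting method, there is a
maximally monotone operator $A$ such that $X$ is nonempty and closed,
and the estimates $(x_n)_{n\in\NN}$ of the method satisfy
$\varlimsup\|x_n-\xb\|\geq1/2$.
\end{theorem}
\begin{proof}
For a convex function $\Phi\colon\RR^3\to\RR$, define $A_\Phi$ by
\[
(\xi_1^*,\xi_2^*,\xi_3^*)\in A_\Phi(\xi_1,\xi_2,\xi_3)
\quad\Leftrightarrow\quad
(\xi_1^*,\xi_2^*,\xi_3)\in\partial\Phi(\xi_1,\xi_2,\xi_3^*).
\]
This is a partial inverse of $\partial\Phi$, and it is therefore
maximally monotone \cite{Spin83}. For $A=A_\Phi$,
\begin{equation}
\label{e:X}
X=\menge{(p_1,p_2,0)}{(p_1,p_2,p_3)\in\operatorname{Argmin}\Phi}.
\end{equation}
By Fermat's rule, $J_{\gamma A}y=(p_1,p_2,y_3-\gamma p_3)$, where $p$
is the minimizer of $\Phi+q$ and
\[
q(p)=\big(|p_1-y_1|^2+|p_2-y_2|^2+|\gamma p_3-y_3|^2\big)/(2\gamma).
\]
Evaluations of $L$, $L^*$, and $J_{\gamma B}$ carry no information on
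$\Phi$. We may thus assume that, in its $n$th evaluation, the method
submits a strongly convex quadratic function $q_n$ and receives the
minimizer $p^n$ of $\Phi+q_n$.

We construct nested compact intervals $I_n$ with nonempty interior,
nondecreasing integers $k_n$, and an increasing sequence of convex
$1$-Lipschitzian functions $\Phi_n\geq0$ with two properties. First,
the set of zeros of $\Phi_n$ is
\[
C_n=\menge{p\in\RR^3}{p_2\in I_n,\;p_3\geq k_n\max\{0,1-p_1\}}.
\]
Second, for $1\leq j\leq n$, the answer $p^j$ minimizes $\Phi_n+q_j$
and $\Phi_n(p^j)=\Phi_j(p^j)>0$.

Start with $I_0=[0,1]$, $k_0=0$, and $\Phi_0=d_{C_0}$. At step $n$,
the answers $p^1,\ldots,p^n$ determine $x_n$ and $q_{n+1}$. Set
$k_{n+1}=k_n+1$ if the first coordinate of $x_n$ is at most $1/2$, and
$k_{n+1}=k_n$ otherwise. Let $p$ minimize $\Phi_n+q_{n+1}$ and choose
$I_{n+1}\subset I_n$ such that $p_2\notin I_{n+1}$. For
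$\tau\in\left]0,1\right]$, set
$\Phi_{n+1}=\max\{\Phi_n,\tau d_{C_{n+1}}\}$, whose set of zeros is
$C_{n+1}$, and let $p^{n+1}$ minimize $\Phi_{n+1}+q_{n+1}$. Then
\[
(\Phi_n+q_{n+1})(p^{n+1})\leq(\Phi_{n+1}+q_{n+1})(p)
\leq(\Phi_n+q_{n+1})(p)+\tau d_{C_{n+1}}(p),
\]
so $p^{n+1}\to p$ as $\tau\downarrow0$ by strong convexity. We fix
$\tau$ so small that $p^{n+1}\notin C_{n+1}$ and
$\Phi_{n+1}(p^j)=\Phi_n(p^j)$ for $j\leq n$. Since
$\Phi_{n+1}\geq\Phi_n$, each $p^j$ then minimizes $\Phi_{n+1}+q_j$.
This completes the induction.

Let $I=\bigcap_nI_n\neq\varnothing$ and $\Phi=\sup_n\Phi_n$. Then
$\Phi$ vanishes on $\{1\}\times I\times\{0\}$, so it is finite and
convex, with $\operatorname{Argmin}\Phi=\bigcap_nC_n$. Since
$\Phi\geq\Phi_j$ with equality at $p^j$, the method applied to
$A_\Phi$ receives the answers $(p^j)_{j\geq1}$. We conclude with
\eqref{e:X}. If $k_n\to+\infty$, then
$X=\left[1,+\infty\right[\times I\times\{0\}$; the first coordinate of
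$\xb$ is $1$, while that of $x_n$ is at most $1/2$ infinitely often.
Otherwise $X=\RR\times I\times\{0\}$; the first coordinate of $\xb$ is
$0$, while that of $x_n$ eventually exceeds $1/2$.
\end{proof}

The obstruction disappears if a bound on one multiplier is known, or
if the composite operator is maximally monotone.

\begin{proposition}
\label{p:possible}
In Problem~\ref{prob:1}, let $\delta\in\left]0,+\infty\right]$. For
$1\leq i\leq n$, set
$(x_{n,i},v_{n,i})=\bs T_{1/n,1/i,2n}(\zz_0;\zz_0)$. Let $i_n$ be the
largest $i\leq n$ such that $\|v_{n,i}-v_0\|\leq2\delta$, with $i_n=1$
if there is none. Then $x_{n,i_n}\to\xb$ in each of these cases:
\begin{enumerate}
\item $d_V(v_0)\leq\delta<+\infty$.
\item $\delta=+\infty$ and $A+L^*BL$ is maximally monotone.
\end{enumerate}
\end{proposition}
\begin{proof}
Set $\uu_{n,i}=J_{n\MM_{1/i}}\zz_0$ and $c=\|\xb-x_0\|+d_V(v_0)$. By
Lemma~\ref{l:tikhonov}(ii) and Proposition~\ref{p:inner}(ii),
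\begin{equation}
\label{e:close}
\|\uu_{n,i}-\zz_0\|_{1/i}\leq c\quad\text{and}\quad
\|(x_{n,i},v_{n,i})-\uu_{n,i}\|\leq cne^{-n}.
\end{equation}
We claim that $i_n\to+\infty$. In case (ii), $i_n=n$. In case (i),
fix $i$. Resolvents converge strongly to the projector onto the
(nonempty) set of zeros as their parameter tends to $+\infty$
\cite[Chapter~23]{Livre}. Thus $\uu_{n,i}$ tends to the projection
$(\hat x,\hat v)$ of $\zz_0$ onto $\ZZ$ in $\KKK_{1/i}$. Since
$\|\hat x-x_0\|\geq\|\xb-x_0\|$, comparison with $(\xb,P_Vv_0)$ gives
$\|\hat v-v_0\|\leq\delta$. Hence $i_n\geq i$ for $n$ large.

Write $\uu_n=(a_n,b_n)=\uu_{n,i_n}$ and let $\uu_n^*\in\MM\uu_n$ be as
in Lemma~\ref{l:tikhonov}(i). Lemma~\ref{l:tikhonov}(ii) and
\eqref{e:close} give
\begin{equation}
\label{e:limsup}
\varlimsup\|a_n-x_0\|\leq\|\xb-x_0\|,\quad\|\uu_n^*\|\leq c/n,\quad
|\scal{\uu_n}{\uu_n^*}|\leq c(c+\|\zz_0\|)/n.
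\end{equation}
Let $x$ be a weak sequential cluster point of $(a_n)$. In case (i),
$(b_n)$ is bounded and $\gra\MM$ is sequentially weakly-strongly
closed, so $x\in X$. In case (ii), take $y\in\HH$, $w\in BLy$, and
$y^*\in Ay+L^*w$. Then $(y^*,0)\in\MM(y,w)$, whence
$\scal{(y,w)-\uu_n}{(y^*,0)-\uu_n^*}\geq0$. By \eqref{e:limsup},
$\scal{y-x}{y^*}\geq0$, and maximality gives $x\in X$. In both cases
\eqref{e:limsup} forces $x=\xb$. Thus $a_n\rightharpoonup\xb$ and
$\|a_n-x_0\|\to\|\xb-x_0\|$, so $a_n\to\xb$. We conclude with
\eqref{e:close}.
\end{proof}

\section{Two families of hard instances}
\label{sec:4}

We begin with a form of the resisting oracle argument of \cite{NY83};
see \cite{CDHS20} for the notion of a zero-chain and \cite{WS16} for
proximal oracles.

\begin{lemma}
\label{l:chain}
Take an instance in $\CC(\beta,\delta,\varphi,\psi)$ with $\HH$ and
$\GG$ finite-dimensional. Let $\HH_0\subset\cdots\subset\HH_n$ and
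$\GG_0\subset\cdots\subset\GG_n$ be subspaces such that
$\zz_0\in\HH_0\times\GG_0$ and, for all $i<n$ and $\gamma>0$,
\begin{equation}
\label{e:chain}
J_{\gamma A}(\HH_i)\cup L^*(\GG_i)\subset\HH_{i+1}
\quad\text{and}\quad
J_{\gamma B}(\GG_i)\cup L(\HH_i)\subset\GG_{i+1}.
\end{equation}
If $d_{\HH_n}(\xb)>\eps$, then $\cost(\eps)>n$.
\end{lemma}
\begin{proof}
Let $\HH'=\HH\oplus\RR^{n+1}$ and $\GG'=\GG\oplus\RR^{n+1}$. Given
linear isometries $U\colon\HH\to\HH'$ and $W\colon\GG\to\GG'$ that
coincide with the canonical injections on $\HH_0$ and $\GG_0$, set
\[
A'=UAU^*+N_{U(\HH)},\quad B'=WBW^*,\quad L'=WLU^*.
\]
Then $J_{\gamma A'}=UJ_{\gamma A}U^*$ and
$J_{\gamma B'}=WJ_{\gamma B}W^*+\Id-WW^*$. With $\bs U=U\times W$, the
new Kuhn-Tucker operator is $\bs U\MM\bs U^*+N_{\bs U(\KKK)}$. Hence
the new Kuhn-Tucker set is $\bs U(\ZZ)$, the nearest solution is
$U\xb$, and (a)--(c) are inherited.

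Fix a splitting method on $(\HH',\GG')$, and put $\HH_{n+1}=\HH$ and
$\GG_{n+1}=\GG$. Let $0\leq i\leq n$. Suppose that $U$ and $W$ have
been defined on $\HH_i$ and $\GG_i$, and that $i$ answers have been
given. Let $y_i$ be the argument of the next evaluation if $i<n$, and
the estimate of the method if $i=n$. Extend $U$ and $W$ isometrically
to $\HH_{i+1}$ and $\GG_{i+1}$ in such a way that the images of
$\HH_{i+1}\cap\HH_i^\bot$ and $\GG_{i+1}\cap\GG_i^\bot$ are orthogonal
to those of $y_0,\ldots,y_i$ that lie in the same space. The $n+1$
extra dimensions make this possible. All later extensions obey the
same rule. Hence $U^*y_i\in\HH_i$ (or $W^*y_i\in\GG_i$), and this
vector is already determined. By \eqref{e:chain}, so is the answer to
the evaluation if $i<n$. In the end,
$\|y_n-U\xb\|\geq\|U^*y_n-\xb\|\geq d_{\HH_n}(\xb)>\eps$.
\end{proof}

In the rest of this section,
\begin{equation}
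\beta=\delta=1,\quad0<\eps\leq1/8,\quad h=16\eps^2\leq1/4,\quad
\kappa=h/\varphi(4h)\geq6.
\end{equation}
In both families, every point with a small residual is within distance
about $h$ of $\ZZ$. This is what allows us to handle every $\varphi$.

\begin{lemma}
\label{l:eb}
Condition {\rm(b)} holds if
$d_\ZZ(\zz)\leq12\|\zz^*\|+2\min\{h,\kappa\|\zz^*\|\}$ for every
$(\zz,\zz^*)\in\gra\MM$.
\end{lemma}
\begin{proof}
Let $t=\min\{1,d_\ZZ(\zz)\}$ and suppose that $\|\zz^*\|<\varphi(t)$.
Then $12\|\zz^*\|<t/2$. If $t\geq4h$, then $2h\leq t/2$. If $t<4h$,
then $2\kappa\varphi(t)\leq2\kappa t\varphi(4h)/(4h)=t/2$. In both
cases $d_\ZZ(\zz)<t$, which is absurd.
\end{proof}

\begin{proposition}
\label{p:convex}
For every $\psi$, $\cost(\eps)\geq\eps/(2\varphi(64\eps^2))$. This
remains true if $A$ and $B$ are required to be subdifferentials of
polyhedral convex functions.
\end{proposition}
\begin{proof}
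Set $m=\lfloor\kappa/(3\sqrt h)\rfloor$ and $\ell=2h\sqrt m/\kappa$.
Since $\kappa/(3\sqrt h)\geq4$, we have $m\geq\kappa/(4\sqrt h)$, and
therefore $h/4\leq m\ell^2\leq h/2$. Let $\HH=\GG=\RR\times\RR^m$,
$x_0=(-1/2,0)$, $v_0=0$, and
\begin{equation}
\begin{cases}
A=N_C,\quad
C=\menge{(\tau,a)}{\tau\geq0,\;\ell\geq a_1\geq\cdots\geq a_m\geq0}\\
B=\partial g,\quad g=h\max\{0,\chi\},\quad
\chi(\tau,y)=\|y-(\ell/2)e_1\|_1/\sqrt m-\tau\\
L(\tau,a)=\big(\tau/\kappa,\;(a_1,a_2-a_1,\ldots,a_m-a_{m-1})/2\big).
\end{cases}
\end{equation}
Then $\|L\|\leq1$, $\chi$ is $\sqrt2$-Lipschitzian and, by
telescoping,
\begin{equation}
\label{e:tele}
(\forall x=(\tau,a)\in C)\quad
\kappa\chi(Lx)=h(1-a_m/\ell)-\tau\leq h.
\end{equation}

\emph{Error bound.}
Put $X'=\menge{x\in C}{\chi(Lx)\leq0}$, so that
$X'\times\{0\}\subset\ZZ$. Let $(x^*,y^*)\in\MM(x,v)$ have norm $r$.
Then $x\in C$ and $v\in\partial g(Lx+y^*)$. Hence $v=s(-1,w)$, where
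$\|w\|\leq1$, $s\in[0,h]$, and $s=h$ if $\chi(Lx+y^*)>0$. The first
coordinate of $x^*\in N_Cx+L^*v$ is at most $-s/\kappa$, so
$s\leq\min\{h,\kappa r\}$. If $s<h$, then $\chi(Lx)\leq\sqrt2r$. If
$s=h$, then $h\leq\kappa r$. By \eqref{e:tele}, in both cases a point
of $X'$ is reached by increasing $\tau$ by at most
$\sqrt2\min\{h,\kappa r\}$. As $\|v\|\leq\sqrt2s$, we get
$d_{X'\times\{0\}}(x,v)\leq2\min\{h,\kappa r\}$. Taking $r=0$ shows
that $\ZZ=X'\times\{0\}$. Thus (c) holds, and so does (b) by
Lemma~\ref{l:eb}.

\emph{Nearest solution.}
The point $p=(0,\ell\one)$ lies in $X=X'$. If $x=(\tau,a)\in X$, then
$\ell-a_i\leq\ell\tau/h$ for all $i$, and so
\[
\scal{x-p}{p-x_0}=\tau/2-\ell\textstyle\sum_i(\ell-a_i)
\geq\tau(1/2-m\ell^2/h)\geq0.
\]
Hence $\xb=p$, and (a) holds.

\emph{Chain property.}
Let $\HH_i=\GG_i=\RR\times E_i$. The orthogonal projector onto this
subspace maps $C$ into $C$ and, if $i\geq1$, it does not increase $g$.
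By uniqueness of proximal points, $J_{\gamma A}$ and $J_{\gamma B}$
map $\RR\times E_i$ into $\RR\times E_{i+1}$. So do $L$ and $L^*$. For
$n=\lfloor m/2\rfloor$, we have
$d_{\HH_n}^2(\xb)\geq m\ell^2/2\geq2\eps^2$. Lemma~\ref{l:chain} gives
$\cost(\eps)\geq m/2\geq\kappa/(8\sqrt h)=\eps/(2\varphi(4h))$. The
operators $A'$ and $B'$ in its proof are again subdifferentials of
polyhedral functions.
\end{proof}

In the second family the multipliers are tied to the solutions. The
running maximum that appears in it is the discrete version of
Skorokhod's reflection map \cite{Skor61}. The operator $A$ is
triangular, so that its resolvent reveals at most one new coordinate,
however large $\gamma$ is.

\begin{proposition}
\label{p:monotone}
$\cost(\eps)\geq\psi(\eps)/(72\,\eps\,\varphi(64\eps^2))$.
\end{proposition}
\begin{proof}
Set $\sigma=\psi(\eps)/(2\eps)$, $c=\sqrt{2\sigma\kappa/3}$, and
$m=\lfloor c^2/(6h)\rfloor=\lfloor\sigma/(9\varphi(4h))\rfloor$. We
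must show that $\cost(\eps)\geq\sigma/(36\varphi(4h))$. Since
$\cost(\eps)\geq1$ by Proposition~\ref{p:convex}, we may assume that
$m\geq1$, and it is then enough to prove that $\cost(\eps)\geq m/2$.
Set $\ell=h/c$ and $Q=[0,\ell]^m$, and note that
$h/12\leq m\ell^2\leq h/6$.

Let $\HH=\RR\times\RR^m\times\RR^m$ and $\GG=\RR^m$. For
$(\tau,a,b)\in\HH$, put $s_0=0$ and
\begin{equation}
\zeta_i=\ell-\tau/c-a_i,\quad
s_i=\max\{0,\zeta_1,\ldots,\zeta_i\},\quad
\xi_i=s_i-s_{i-1}\quad(1\leq i\leq m),
\end{equation}
and define $F(\tau,a,b)=(-s_m/c,\;a,\;b-2a-\xi)$. Let
$(Q_1,Q_2)=(Q,\RR^m)$ if $\sigma<1$, and $(Q_1,Q_2)=(\RR^m,Q)$ if
$\sigma\geq1$. The instance is given by $x_0=(-1/2,0,0)$, $v_0=0$, and
\begin{equation}
A=\frac\sigma2F+N_{[0,+\infty[\times Q_1\times\RR^m},\quad
B=(N_{\sigma Q_2})^{-1},\quad L(\tau,a,b)=\frac{b-a}2.
\end{equation}

\emph{Monotonicity.}
We have $\xi_i\geq0$, $s_i-\zeta_i\geq0$, and $\xi_i(s_i-\zeta_i)=0$.
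Writing $\Delta$ for the difference between the values at two points,
we deduce that $\Delta\xi_i(\Delta s_i-\Delta\zeta_i)\leq0$. Hence
\[
\scal{\Delta\xi}{\Delta\zeta}\geq
\textstyle\sum_i(\Delta s_i-\Delta s_{i-1})\Delta s_i
=\big(|\Delta s_m|^2+\|\Delta\xi\|^2\big)/2.
\]
Since $\scal{\Delta\xi}{\Delta\zeta}
=-\Delta\tau\Delta s_m/c-\scal{\Delta a}{\Delta\xi}$, it follows that
\[
\scal{\Delta(\tau,a,b)}{\Delta F}=\scal{\Delta\xi}{\Delta\zeta}
+\scal{\Delta a-\Delta b}{\Delta\xi}+\|\Delta a-\Delta b\|^2\geq0.
\]
Thus $F$ is monotone and continuous on $\HH$, and $A$ is maximally
monotone.

\emph{Error bound.}
Direct substitution shows that $\ZZ$ contains the closed set
\[
\ZZ'=\menge{(\tau,a,a,\sigma a)}
{a\in Q,\;\tau\geq c(\ell-a_i)\;\text{for all}\;i}.
\]
Let $(\tau^*,a^*,b^*,y^*)\in\MM(\tau,a,b,v)$ have norm $r$. Then
$\tau\geq0$, and there exist $\nu_1\in N_{Q_1}a$ and
$\nu_2\in N_{Q_2}(v/\sigma)$ such that
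\begin{equation}
\label{e:resid}
\tau^*\leq-\frac{\sigma s_m}{2c},\quad
a^*=\frac{\sigma a-v}2+\nu_1,\quad
b^*=\frac{\sigma(b-2a-\xi)+v}2,\quad
y^*=\nu_2-\frac{b-a}2.
\end{equation}
If $\sigma<1$, then $\nu_2=0$, and we set $\tilde a=a$ and
$\nu=\nu_1$. If $\sigma\geq1$, then $\nu_1=0$, and we set
$\tilde a=v/\sigma$ and $\nu=\nu_2$; in this case
$\|a-\tilde a\|\leq2r/\sigma$. In both cases $\tilde a\in Q$,
$\nu\in N_Q\tilde a$, $\|a-\tilde a\|\leq2r$, and the vector
\[
w=\frac{a^*+b^*+\sigma y^*}{\max\{1,\sigma\}}
=\nu-\frac{\min\{1,\sigma\}}2\,\xi
\]
has norm at most $\sqrt3r$. If $\tilde a_i<\ell$, the $i$th coordinate
of $\nu$ is nonpositive, so its modulus is at most $|w_i|$. If
$\tilde a_i=\ell$, then
$0\leq\xi_i\leq\max\{0,\zeta_i\}\leq|a_i-\tilde a_i|$. Therefore
$\|\nu\|\leq\|w\|+\|a-\tilde a\|/2\leq3r$. By \eqref{e:resid},
$\|b-a\|\leq2r$ and $\|v-\sigma a\|\leq8r$ if $\sigma<1$, while
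$\|b-a\|\leq8r$ if $\sigma\geq1$. In both cases,
\[
\|(a,b,v)-(\tilde a,\tilde a,\sigma\tilde a)\|\leq11r.
\]
Now let $\tilde s$ be the value of $s_m$ at $(\tau,\tilde a)$. Then
$(\tau+c\tilde s,\tilde a,\tilde a,\sigma\tilde a)\in\ZZ'$ and
$c\tilde s\leq c\ell=h$. By \eqref{e:resid}, $cs_m\leq2c^2r/\sigma$.
Moreover, $c\|a-\tilde a\|\leq c^2r/\sigma+r$: the left-hand side
vanishes if $\sigma<1$, and otherwise we use $2c\leq c^2+1$. Hence
\[
c\tilde s\leq cs_m+c\|a-\tilde a\|\leq3c^2r/\sigma+r=2\kappa r+r.
\]
Altogether, $d_{\ZZ'}(\tau,a,b,v)\leq12r+2\min\{h,\kappa r\}$. Thus
$\ZZ=\ZZ'$, and (b) holds by Lemma~\ref{l:eb}.

\emph{Nearest solution.}
Let $p=(0,\ell\one,\ell\one)\in X$. For $x=(\tau,a,a)\in X$,
\begin{equation}
\label{e:vi}
\scal{x-p}{p-x_0}=\tau/2-2\ell\textstyle\sum_i(\ell-a_i)
\geq\tau(1/2-2m\ell^2/h)\geq0.
\end{equation}
Hence $\xb=p$ and $V=\{\sigma\ell\one\}$. As $\sqrt m\,\ell\leq2\eps$,
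we have $\|\xb-x_0\|\leq1$ and $d_V(0)\leq\psi(\eps)\leq1$, which
gives (a). If $(x,v)\in\ZZ$ and $\|x-\xb\|\leq t\leq1$, then
\[
d_V(v)=\sigma\|a-\ell\one\|\leq\sigma\min\{t,2\eps\}
\leq\psi(\eps)\min\{t/\eps,1\}\leq\psi(t),
\]
which gives (c).

\emph{Chain property.}
Let $\HH_i=\RR\times E_i\times E_i$ and $\GG_i=E_i$. The inclusions
\eqref{e:chain} are clear for $L$, $L^*$, and
$J_{\gamma B}\colon y\mapsto y-\gamma P_{\sigma Q_2}(y/\gamma)$. Let
$(\tau,a,b)=J_{\gamma A}(\hat\tau,\hat a,\hat b)$ with
$\hat a,\hat b\in E_i$, and put $\theta=\gamma\sigma/2$. Then
$a=P_{Q_1}(\hat a/(1+\theta))\in E_i$. Whatever $\tau$ is, we thus
have $\zeta_{i+1}=\cdots=\zeta_m$, so $\xi\in E_{i+1}$. Hence
$b=(\hat b+\theta(2a+\xi))/(1+\theta)\in E_{i+1}$. Finally, for
$n=\lfloor m/2\rfloor$,
$d_{\HH_n}^2(\xb)\geq m\ell^2\geq h/12>\eps^2$.
Lemma~\ref{l:chain} gives $\cost(\eps)\geq m/2$.
\end{proof}

\section{Main result}
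\label{sec:5}

We return to general $\beta$ and $\delta$, and we set
\begin{equation}
\Theta(\eps)=
\frac{\delta R(\eps)}{\eps\,\varphi(\eps^2/(16\delta))}
\quad(0<\eps\leq\delta).
\end{equation}
The algorithm below always anchors the primal variable at $x_0$. It
moves the dual anchor towards $V$, and it weights the dual variable
according to the accuracy $R$ with which $V$ has been located.

\begin{proposition}
\label{p:outer}
Take an instance in $\CC(\beta,\delta,\varphi,\psi)$. For $k\in\NN$,
set $\eps_k=2^{-k}\delta$ and $R_k=R(\eps_k)$, and run
\begin{equation}
\label{e:outer}
\begin{array}{l}
\text{for}\;k=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
\rho_k=\eps_k/(4R_k)\\
\lambda_k=\varphi\big(\eps_k^2/(16\delta)\big)/(2\delta)\\
(x_{k+1},w_k)=
\bs T_{\lambda_k,\rho_k,9}\big((x_0,v_k);(x_k,v_k)\big)\\
v_{k+1}=
\begin{cases}
w_k,&\text{if}\;R_{k+1}<\delta;\\
v_0,&\text{if}\;R_{k+1}=\delta.
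\end{cases}
\end{array}
\right.
\end{array}
\end{equation}
Then:
\begin{enumerate}
\item For every $k\in\NN$, $\|x_k-\xb\|\leq\eps_k$ and
$d_V(v_k)\leq2R_k$.
\item For every $k\geq1$, $x_k$ is obtained after at most
$114k+864\Lambda\Theta(\eps_{k-1})$ evaluations.
\end{enumerate}
\end{proposition}
\begin{proof}
Note that $R_0=\delta$ and $R_k/4\leq R_{k+1}\leq\delta$.

(i): The case $k=0$ follows from (a). Suppose that the claim holds for
$k$. We drop the index from $\eps_k$, $\rho_k$, and $\lambda_k$, and
we set $h=\eps^2/\delta\leq\min\{\eps,R_k\}$. Let
\[
\uu=(a,b)=J_{\MM_\rho/\lambda}(x_0,v_k),\quad
s=\rho\|b-v_k\|,\quad d=\min\{\delta,d_\ZZ(\uu)\}.
\]
Since $\rho\,d_V(v_k)\leq\eps/2$, Lemma~\ref{l:tikhonov} gives
\begin{equation}
\label{e:two}
\|a-x_0\|^2+s^2\leq\delta^2+\eps^2/4\quad\text{and}\quad
\|a-\xb\|^2+s(s-\eps/2)\leq\delta\,d_\ZZ(\uu).
\end{equation}
The first inequality yields $\|a-x_0\|\leq9\delta/8$ and
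$s\leq\eps/2+\delta$. The second yields
$s\leq\eps/2+\sqrt{\delta d_\ZZ(\uu)}$. Thus
$s\leq\eps/2+\sqrt{\delta d}$. Put $\vartheta=16d/h$. As
$\rho\leq\delta/(4\eps)$, the vector $\uu^*\in\MM\uu$ of
Lemma~\ref{l:tikhonov}(i) satisfies
\[
\|\uu^*\|\leq\lambda\big(\|a-x_0\|+\rho s\big)
\leq\lambda\delta\big(5/4+\sqrt\vartheta/16\big).
\]
If $\vartheta>1$, then
$\|\uu^*\|<2\lambda\delta\vartheta=\vartheta\varphi(h/16)
\leq\varphi(d)$, which contradicts (b). Hence $\vartheta\leq1$. Going
back to \eqref{e:two}, and using $s(\eps/2-s)\leq\eps^2/16$, we obtain
\begin{equation}
\label{e:three}
d_\ZZ(\uu)\leq h/16,\quad s\leq3\eps/4,\quad
\|a-\xb\|\leq\eps/\sqrt8\leq3\eps/8.
\end{equation}
In particular,
$\|(x_k,v_k)-\uu\|_\rho^2\leq(11\eps/8)^2+(3\eps/4)^2\leq4\eps^2$.
Since $e^{-9/2}<1/64$, Proposition~\ref{p:inner}(ii) gives
\[
\|x_{k+1}-a\|\leq\eps/32\quad\text{and}\quad
\|w_k-b\|\leq\eps/(32\rho)=R_k/8.
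\]
Therefore $\|x_{k+1}-\xb\|\leq\eps/2$. If $R_{k+1}=\delta$, then
$d_V(v_{k+1})=d_V(v_0)\leq R_{k+1}$. Otherwise $\psi(\eps/2)<\delta$.
Let $(\tilde x,\tilde v)=P_\ZZ\uu$. By \eqref{e:three},
$\|\tilde x-\xb\|\leq3\eps/8+h/16\leq\eps/2$, so (c) gives
$d_V(\tilde v)\leq\psi(\eps/2)\leq R_{k+1}$. Hence
\[
d_V(v_{k+1})\leq R_{k+1}+h/16+R_k/8\leq R_{k+1}+3R_k/16\leq2R_{k+1}.
\]

(ii): We have $1/(\lambda_j\rho_j)=8\Theta(\eps_j)$. By
Proposition~\ref{p:inner}(i), stage $j$ takes at most
$114+432\Lambda\Theta(\eps_j)$ evaluations. Since
$R_{j+1}\geq R_j/4$ and $\varphi(t/4)\leq\varphi(t)/4$,
\begin{equation}
\label{e:double}
\Theta(\eps_{j+1})\geq2\Theta(\eps_j),
\end{equation}
and it remains to sum over $j<k$.
\end{proof}

We can now give the precise form of \eqref{e:formula}.

\begin{theorem}
\label{t:main}
For every class $\CC(\beta,\delta,\varphi,\psi)$ and every
$\eps\in\left]0,\delta/8\right]$,
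\begin{equation}
\frac1{72}\,
\frac{\beta\delta R(\eps)}{\eps\,\varphi(64\eps^2/\delta)}
\;\leq\;\cost(\eps)\;\leq\;
3500\,\frac{\beta\delta R(\eps)}{\eps\,\varphi(\eps^2/(16\delta))}.
\end{equation}
The upper bound is achieved by \eqref{e:outer} with $\alpha=\beta$.
\end{theorem}
\begin{proof}
For $\beta=\delta=1$, the lower bound follows from
Propositions~\ref{p:convex} and~\ref{p:monotone}. In general, the map
\[
(A,B,L,\zz_0)\mapsto\big(\beta\delta A(\cdot/\delta),\;
\delta B(\cdot/(\beta\delta)),\;\beta L,\;\delta\zz_0\big)
\]
changes $\MM$ into $\beta\delta\MM(\cdot/\delta)$. It sends
$\CC(1,1,\varphi(\delta\,\cdot)/(\beta\delta),
\psi(\delta\,\cdot)/\delta)$ onto $\CC(\beta,\delta,\varphi,\psi)$ and
multiplies distances by $\delta$. Since evaluations correspond one to
one, the lower bound follows.

For the upper bound, let $k$ be such that
$\eps_k\leq\eps<\eps_{k-1}$. Then
$R(\eps_{k-1})/\eps_{k-1}\leq2R(\eps)/\eps$, and so
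$\Theta(\eps_{k-1})\leq2\Theta(\eps)$. As
$\beta\Theta(\delta)\geq384$, \eqref{e:double} gives
$k\leq2^{k-1}\leq\beta\Theta(\eps)/192$. With $\alpha=\beta$ we have
$\Lambda\leq2\beta$. By Proposition~\ref{p:outer},
$\|x_k-\xb\|\leq\eps$ after at most $3457\beta\Theta(\eps)$
evaluations.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item
If $\varphi(t)$ is proportional to $t^p$, with $p\geq1$, then
$\cost(\eps)$ is of order $\eps^{-(2p+1)}$ for $\psi\equiv\delta$ and
of order $\eps^{-(2p-1)}$ for $\psi\equiv0$.
\item
Like the algorithm of \cite{ACS15}, \eqref{e:outer} inverts no linear
operator and can be run without knowing $\|L\|$. The choice of
$\alpha$ affects only the factor $\Lambda$.
\item
At stage $k$, the parameters $\gamma$ and $\mu$ in \eqref{e:res} are
both of order $\rho_k$. They grow like $2^k$ when $\psi\equiv0$ and
decay like $2^{-k}$ when $\psi\equiv\delta$. The possibility that
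large parameters improve the speed was raised in
\cite[Example~4.3]{ACS15}.
\item
Knowledge of $\varphi$ can be traded for a logarithmic factor. Fix
$n\geq2$, take $\alpha=\beta$ and $\lambda_k=\beta/(n\rho_k)$, and
replace $x_{k+1}$ by its projection onto the ball with center $x_k$
and radius $\eps_k$. Each stage then costs $O(n)$ evaluations. Let $K$
be the first index such that $8\beta\Theta(\eps_K)>n$; by
\eqref{e:double}, $K\leq\log_2n$. For $k<K$, $\lambda_k$ is at most
its value in \eqref{e:outer}, which is all that the proof of
Proposition~\ref{p:outer}(i) uses, and the ball contains $\xb$. Hence
$\|x_K-\xb\|\leq\eps_K$, and $\|x_k-\xb\|\leq3\eps_K$ for all
$k\geq K$. It suffices to run $\lceil\log_2n\rceil$ stages.
\item
The lower bounds concern deterministic methods, and the dimension of
the hard instances grows with the number of evaluations.
\end{enumerate}
\end{remark}

\section{Application to Kuhn-Tucker points and convex minimization}
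\label{sec:6}

A monotone operator $A$ is \emph{paramonotone} if $x^*\in Ax$,
$y^*\in Ay$, and $\scal{x-y}{x^*-y^*}=0$ imply $y^*\in Ax$.
Subdifferentials of convex functions have this property, and so do
strictly monotone operators. In this section we return to the problem
of \cite{ACS15}.

\begin{problem}
\label{prob:2}
Let $\beta$, $\delta$, and $\varphi$ be as in
Definition~\ref{d:class}, and let $\eps\in\left]0,\delta/8\right]$.
Suppose that $\|L\|\leq\beta$, that $d_\ZZ(\zz_0)\leq\delta$, and that
(b) holds. The task is to compute both components of $P_\ZZ\zz_0$ to
within $\eps$.
\end{problem}

\begin{corollary}
\label{c:para}
For paramonotone $A$ and $B$, the optimal worst-case number of
evaluations in Problem~\ref{prob:2} lies between
\begin{equation}
\frac{\beta\eps}{2\,\varphi(64\eps^2/\delta)}
\quad\text{and}\quad
\frac{7000\,\beta\eps}{\varphi(\eps^2/(16\delta))}.
\end{equation}
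The lower bound already holds for polyhedral convex minimization.
\end{corollary}
\begin{proof}
We recall the argument of \cite{BBHM12,BMS24}. If $(x,v)$ and
$(x',v')$ are in $\ZZ$, the monotonicity of $A$ and $B$ forces
$\scal{Lx-Lx'}{v-v'}=0$, and paramonotonicity gives $(x,v')\in\ZZ$.
Thus $\ZZ=X\times V$ and $P_\ZZ\zz_0=(\xb,P_Vv_0)$. The instance lies
in $\CC(\beta,\delta,\varphi,0)$. So does
$(B^{-1},A^{-1},-L^*,(v_0,x_0))$, whose Kuhn-Tucker operator is $\MM$
with the two variables exchanged, and whose resolvents each cost one
evaluation. Theorem~\ref{t:main}, applied to both, gives the upper
bound. The lower bound is Proposition~\ref{p:convex}, rescaled.
\end{proof}

\begin{remark}
Without paramonotonicity, the cost of Problem~\ref{prob:2} is of order
$\beta\delta/\varphi(\eps^2/\delta)$, in the sense of
\eqref{e:formula}. For the lower bound, take $\sigma=1$ in the proof
of Proposition~\ref{p:monotone}. Then \eqref{e:vi} remains true with
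the coefficient $3$ in place of $2$, so $\xb$ is the primal component
of $P_\ZZ\zz_0$. For the upper bound, take $\alpha=\beta$ and iterate
$\zz_{k+1}=\bs T_{\lambda_k,1,9}(\zz_0;\zz_k)$, with $\lambda_k$ as in
\eqref{e:outer}. As in Lemma~\ref{l:tikhonov},
$\uu=J_{\MM/\lambda_k}\zz_0$ satisfies $\|\uu-\zz_0\|\leq\delta$ and,
by (b), $\|\uu-P_\ZZ\zz_0\|^2\leq\delta d_\ZZ(\uu)\leq\eps_k^2/16$.
By induction, $\|\zz_k-P_\ZZ\zz_0\|\leq\eps_k$, and stage $k$ costs
$O(\beta/\lambda_k)$ evaluations. Thus the gain in
Corollary~\ref{c:para} is unavailable for general operators, for which
the nearest solution costs a further factor $\delta/\eps$ more than
the nearest Kuhn-Tucker point.
\end{remark}

\begin{example}
Let $(f_i)_{1\leq i\leq m}$ and $(g_k)_{1\leq k\leq K}$ be proper
convex piecewise linear-quadratic functions on Euclidean spaces, let
$(L_{ki})$ be matrices, and suppose that the problem
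\begin{equation}
\underset{x_1,\ldots,x_m}{\text{minimize}}\;\;
\sum_{i=1}^mf_i(x_i)+
\sum_{k=1}^Kg_k\bigg(\sum_{i=1}^mL_{ki}x_i\bigg)
\end{equation}
has a Kuhn-Tucker point within distance $\delta$ of $\zz_0$. This
special case of \cite[Problem~4.4]{ACS15} includes linear and convex
quadratic programs. Let $A$ and $B$ be the products of the operators
$\partial f_i$ and $\partial g_k$, let $L=(L_{ki})$, and let
$\beta>0$ be an upper bound on $\|L\|$. The graph of $\MM$ is a finite
union of polyhedra \cite[Proposition~12.30]{RW98}. By Robinson's
theorem \cite{Robi81}, there exist $\kappa_0>0$ and $r>0$ such that
$d_\ZZ(\zz)\leq\kappa_0\|\zz^*\|$ whenever $\zz^*\in\MM\zz$ and
$\|\zz^*\|\leq r$. Hence (b) holds with $\varphi(t)=t/\kappa$, where
$\kappa=\max\{\kappa_0,\delta/r,24/\beta\}$. With $\psi\equiv0$ and
$\alpha=\beta$, algorithm \eqref{e:outer} uses the proximity operators
of the functions $f_i$ and $g_k$ separately, and after $n$ evaluations
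it is within $O(\beta\kappa\delta/n)$ of the nearest minimizer. By
Proposition~\ref{p:convex}, no splitting method has a guarantee of
better order in terms of $\beta$, $\kappa$, $\delta$, and $n$ alone.
\end{example}

\end{document}
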